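# A short optimality proof for lexicographic branch-and-bound in equitable disaster preparedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the branch-and-bound algorithm that Li, Delage, Zhu, Pinedo, and Ma designed for equitable predisaster relief network design. Their main theorem states that the algorithm returns a lexicographically minimal risk vector. We give a short, direct proof. For each feasible solution, a single node of the search tree shows that the output is at least as good: the deepest node that records an initial segment of that solution's sorted risks. The proof needs no auxiliary lemma and no induction along a branch, and it does not assume that a lexicographic optimum exists. It covers any nonempty feasible set, any finite family of real-valued objectives, and any node selection rule. As in the original algorithm, the minimax subproblems must be solved exactly.

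**Key words:** disaster preparedness, equity, lexicographic optimization, branch-and-bound

## 1 Introduction

When relief supplies are scarce, a humanitarian organization must decide how the risk of shortage is shared among regions. A standard equity criterion first makes the largest regional risk as small as possible, then the second largest, and so on. Li et al. (2022, 2024) apply this criterion to the prepositioning of supplies under uncertain demand.

Facility location decisions make their problem non-convex. Different minimax solutions can then place the largest risk on different regions, and committing to the wrong region can exclude every lexicographic optimum. Li et al. therefore branch on the region whose risk is capped next, and they prune with lexicographic bounds. Their Theorem 1 guarantees that this procedure is exact. This paper simplifies the proof of that guarantee.

### 1.1 Research Questions

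- *How much of the search tree must be analyzed?* The original proof shows that subproblem values decrease along every branch and that one branch reproduces the entries of an optimal vector. We ask whether either fact is needed.

- *Which assumptions does the guarantee use?* The original proof compares the output with a lexicographic optimum, whose existence is taken for granted. We ask whether existence can be deduced instead.

### 1.2 Our Contributions

1. *Proof:* We prove the optimality theorem by examining one node for each competing solution (Theorem 1). The node is chosen by a maximality condition, which makes both facts above unnecessary. Assigning the value $-\infty$ to a pruned node lets the same comparison cover pruning.

2. *Scope:* Provided that the subproblems met by the algorithm have minimizers, the returned solution attains the returned vector, so a lexicographic optimum exists (Proposition 1). Both results also hold with the tighter lower bounds suggested by Li et al. (Proposition 2).

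The algorithm and its optimality theorem are due to Li et al. Our contribution is the proof.

Section 2 reviews earlier work, Section 3 states the problem, and Section 4 gives the algorithm and the results. Section 5 concludes. The appendix contains an example and the complete proofs.

**Notations** Vectors are in bold, and $\le$ between vectors is componentwise. We write $\vec{\boldsymbol\delta}$ for $\boldsymbol\delta$ rearranged in nonincreasing order, and we call $\boldsymbol\delta$ *sorted* if $\vec{\boldsymbol\delta}=\boldsymbol\delta$.

## 2 Literature Review

Two streams of work are relevant: (i) sequential methods and (ii) branching methods. We describe each and then compare our proof with the closest one.

### 2.1 Sequential Methods

For linear and related structured problems, a lexicographic optimum can be found by solving minimax problems and fixing saturated objectives in turn (Luss, 1999; Nace and Orlin, 2007). Qi (2017) uses such a procedure for appointment scheduling. Li et al. (2022, Appendix A) show that it can fail on their non-convex problems.

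For general feasible sets, one can instead optimize the ordered outcomes, or their partial sums, one at a time (Ogryczak and Śliwiński, 2006; Hartman et al., 2023). Abernethy et al. (2024, Theorem 3) justify the ordered-outcome method by a short induction against a given optimum. These methods solve different subproblems and involve no pruning, so their proofs do not establish the theorem studied here.

### 2.2 Branching Methods

Branching on saturated constraints appears in the work of Dubois and Fortemps (1999) on max-min constraint satisfaction. Bouveret and Lemaître (2009) compare this approach with others for constraint networks. Letsios et al. (2021) give a branch-and-bound method for lexicographic scheduling. Li et al. (2022, 2024) branch on one objective at a time, which accommodates both discrete and continuous decisions.

### 2.3 Distinction of Our Work from Past Literature

The closest argument is that of Li et al. (2022, Appendix B.3). Our numbering of their results refers to that manuscript; we have not examined the online appendix of the journal version.

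Their proof is by contradiction and uses three lemmas:

- Lemma 3 shows that the caps along each branch are nonincreasing.
- Lemma 4 observes that the output is no worse than the upper vector of any expanded node.
- Lemma 5 shows by induction that a particular branch reproduces the entries of a competing vector. This step requires the competitor to be lexicographically minimal.

Separate arguments then treat a discrepancy in the first entry and the pruning of an ancestor.

We keep two ideas from their proof: numbering the locations so that the competitor is sorted, and the one-line observation behind Lemma 4. The other steps disappear. We stop wherever agreement with the competitor ends, because any disagreement there favors the algorithm. This removes Lemma 5 and the need for an optimal competitor. The caps at the stopping node are entries of a sorted vector, which removes Lemma 3. Finally, the node is chosen among those actually created, including the root, so neither the first entry nor a pruned ancestor needs its own argument.

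## 3 Problem Formulation

Let $\mathcal L=\{1,\dots,m\}$, with $m\ge1$, be the set of locations. Let $\mathscr U$ be any nonempty set, and let $\boldsymbol\rho=(\rho_1,\dots,\rho_m):\mathscr U\to\mathbb R^m$ be any map. In the model of Li et al., $\mathscr U$ is the set of attainable random shortage vectors, and $\rho_i$ is the Shortage Severity Measure of location $i$, which takes values in $[0,1]$. We use no further property of that model.

**Definition 1. (Lexicographic Order)** *For $\boldsymbol\delta,\boldsymbol\delta'\in[-\infty,+\infty]^m$, write $\boldsymbol\delta\prec\boldsymbol\delta'$ if $\vec{\boldsymbol\delta}\ne\vec{\boldsymbol\delta}'$ and $\vec{\boldsymbol\delta}$ is smaller at the first position where they differ. Write $\boldsymbol\delta\preceq\boldsymbol\delta'$ if $\boldsymbol\delta\prec\boldsymbol\delta'$ or $\vec{\boldsymbol\delta}=\vec{\boldsymbol\delta}'$.*

The relation $\preceq$ is transitive, and exactly one of $\boldsymbol\delta\prec\boldsymbol\delta'$ and $\boldsymbol\delta'\preceq\boldsymbol\delta$ holds. The problem is to find $\boldsymbol u^*\in\mathscr U$ such that

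$$
\boldsymbol\rho(\boldsymbol u^*)\preceq\boldsymbol\rho(\boldsymbol u)\qquad\text{for all }\boldsymbol u\in\mathscr U. \tag{1}
$$

## 4 Solution Approach

We first restate the algorithm and then give its guarantees.

### 4.1 The Branch-and-Bound Algorithm

A node $n$ consists of a set $\bar{\mathcal L}^n\subsetneq\mathcal L$ of *fixed* locations and a *lower vector* $\underline{\boldsymbol\alpha}^n$. The remaining locations are *free*. The lower vector holds a cap for each fixed location and equals $-\infty$ at the free ones. The subproblem of node $n$ is

$$
v_n^*:=\min_{\boldsymbol u\in\mathscr U}\Big\{\max_{i\notin\bar{\mathcal L}^n}\rho_i(\boldsymbol u)\;:\;\rho_i(\boldsymbol u)\le\underline\alpha_i^n\ \text{ for all } i\in\bar{\mathcal L}^n\Big\}. \tag{2}
$$

**Algorithm 1** (Li et al., 2022)

1. *Initialization.* Set the incumbent $\bar{\boldsymbol\alpha}:=(+\infty,\dots,+\infty)$ and pick any $\bar{\boldsymbol u}\in\mathscr U$. Let the list $\mathscr N$ contain only the root, which has no fixed location.
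2. *Node selection.* If $\mathscr N$ is empty, return $\boldsymbol\alpha^*:=\bar{\boldsymbol\alpha}$ and $\boldsymbol u^*:=\bar{\boldsymbol u}$. Otherwise remove any node $n$ from $\mathscr N$.
3. *Pruning.* If $\bar{\boldsymbol\alpha}\preceq\underline{\boldsymbol\alpha}^n$, prune $n$ and go to Step 2.
4. *Node expansion.* Compute $v_n^*$ and a minimizer $\boldsymbol u_n^*$ of (2). Let the *upper vector* $\bar{\boldsymbol\alpha}^n$ equal $\underline{\boldsymbol\alpha}^n$ at the fixed locations and $v_n^*$ at the free ones.
5. *Update.* If $\bar{\boldsymbol\alpha}^n\preceq\bar{\boldsymbol\alpha}$, set $(\bar{\boldsymbol\alpha},\bar{\boldsymbol u}):=(\bar{\boldsymbol\alpha}^n,\boldsymbol u_n^*)$.
6. *Branching.* If $n$ has at least two free locations, add to $\mathscr N$ one child for each free location $j$. This child keeps the caps of $n$ and also fixes $j$, with cap $v_n^*$. In either case, go to Step 2.

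As in the original, Step 4 presupposes that every subproblem it meets has a minimizer. This is our only standing assumption.

**Remark 1.** The listing in Li et al. (2022) prints $\mathcal L$ as the fixed set of the root. Their description and proof both begin by minimizing the largest risk over all locations, so the intended set is empty, as in Step 1.

### 4.2 Optimality

**Theorem 1** (Li et al., 2022, Theorem 1). *For any node selection rule, Algorithm 1 terminates, and its output satisfies $\boldsymbol\alpha^*\preceq\boldsymbol\rho(\boldsymbol u)$ for all $\boldsymbol u\in\mathscr U$.*

*Proof.* See Appendix B.1.

The vector $\boldsymbol\alpha^*$ is built from caps and subproblem values. The next result shows that it is exactly the risk vector of the returned solution.

**Proposition 1.** *The output of Algorithm 1 satisfies $\boldsymbol\rho(\boldsymbol u^*)=\boldsymbol\alpha^*$. In particular, $\boldsymbol u^*$ solves problem (1).*

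*Proof.* See Appendix B.2.

Li et al. (2022, Remark 2) also suggest tighter lower vectors. When node $p$ creates a child $n$, the entry $-\infty$ at each free location $i$ of $n$ is replaced by

$$
\underline\alpha_i^n:=\inf\{\rho_i(\boldsymbol u):\boldsymbol u\in\mathscr U,\ \boldsymbol\rho(\boldsymbol u)\le\bar{\boldsymbol\alpha}^p\}. \tag{3}
$$

**Proposition 2.** *Theorem 1 and Proposition 1 remain true when Algorithm 1 uses the bounds (3).*

*Proof.* See Appendix B.3.

**Remark 2.** The proof of Theorem 1 never uses the minimizers $\boldsymbol u_n^*$. If only $\boldsymbol\alpha^*$ is wanted, one may read (2) as an infimum in $[-\infty,+\infty]$. Theorem 1 then holds without the standing assumption.

## 5 Conclusions

The output of Algorithm 1 can be compared with any feasible solution at a single node, namely the deepest one that agrees with that solution's largest risks. There the algorithm either prunes, finds a strictly smaller next value, or reproduces the whole risk vector. In each case its output is at least as good. Since the argument uses no structure of the relief model, it applies to other risk measures and constraints whenever the subproblems are solved exactly.

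## Appendix

Appendix A illustrates the argument. Appendix B contains the proofs and does not depend on the example.

## A An illustration of the argument

**Example 1** Let $m=3$, and let the attainable risk vectors be $(4,0,0)$, $(3,2,1)$, and $(1,1,3)$. Select nodes breadth first. The root has value $3$. Its children, which fix locations $1$, $2$, and $3$, have values $2$, $3$, and $1$, respectively. After these are expanded, the incumbent is $(1,1,3)$, which is also the output.

For each attainable $\boldsymbol\beta$, Table 1 shows the node chosen in Appendix B.1 and the resulting vector $\boldsymbol\gamma$ with $\boldsymbol\alpha^*\preceq\boldsymbol\gamma\preceq\boldsymbol\beta$.

Table 1: The three possible outcomes, in the original numbering of the locations

| $\boldsymbol\beta$ | Lower vector of the node | Outcome at the node | $\boldsymbol\gamma$ |
|---|---|---|---|
| $(4,0,0)$ | $(-\infty,-\infty,-\infty)$ | smaller value, $3<4$ | $(3,3,3)$ |
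| $(3,2,1)$ | $(3,2,-\infty)$ | pruned | $(3,2,-\infty)$ |
| $(1,1,3)$ | $(1,-\infty,3)$ | last entry reproduced | $(1,1,3)$ |

## B Proofs

### B.1 Proof of Theorem 1.

A node has at most $m$ children, and each child fixes one more location than its parent. Hence finitely many nodes are created, each is selected once, and the algorithm terminates.

Fix $\boldsymbol u\in\mathscr U$, put $\boldsymbol\beta:=\boldsymbol\rho(\boldsymbol u)$, and renumber the locations so that $\beta_1\ge\dots\ge\beta_m$. Renumbering affects neither $\preceq$ nor the rules of the algorithm. Among the nodes created during the run, choose $n$ with

$$
\bar{\mathcal L}^n=\{1,\dots,k\}\qquad\text{and}\qquad\underline\alpha_i^n=\beta_i\ \text{ for all } i\le k, \tag{4}
$$

where $k$ is as large as possible. The root satisfies (4) with $k=0$, and $k<m$ because every node has a free location. Let $t:=v_n^*$ if $n$ was expanded and $t:=-\infty$ if it was pruned, and set

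$$
\boldsymbol\gamma:=(\beta_1,\dots,\beta_k,t,\dots,t).
$$

We show that $\boldsymbol\alpha^*\preceq\boldsymbol\gamma\preceq\boldsymbol\beta$.

i) If $n$ was pruned, then $\bar{\boldsymbol\alpha}\preceq\underline{\boldsymbol\alpha}^n=\boldsymbol\gamma$ at Step 3. If it was expanded, then $\bar{\boldsymbol\alpha}\preceq\bar{\boldsymbol\alpha}^n=\boldsymbol\gamma$ after Step 5. The incumbent never increases with respect to $\preceq$, so $\boldsymbol\alpha^*\preceq\boldsymbol\gamma$.

ii) By (4), $\boldsymbol u$ is feasible in (2) with objective value $\beta_{k+1}$, so $t\le\beta_{k+1}$. Thus $\boldsymbol\gamma$, like $\boldsymbol\beta$, is already sorted. If $t<\beta_{k+1}$, then $\boldsymbol\gamma\prec\boldsymbol\beta$ by definition. If $t=\beta_{k+1}$, then $n$ was expanded. In that case $k+1=m$, since otherwise its child for $j=k+1$ would satisfy (4) with a larger $k$. Hence $\boldsymbol\gamma=\boldsymbol\beta$. □

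### B.2 Proof of Proposition 1.

The $r$-th largest entry of a vector $\boldsymbol\delta$ is $\max_{|S|=r}\min_{i\in S}\delta_i$, which is nondecreasing in every coordinate. Therefore

$$
\boldsymbol\delta\le\boldsymbol\delta'\quad\Longrightarrow\quad\boldsymbol\delta\preceq\boldsymbol\delta'. \tag{5}
$$

The root is always expanded and updates the incumbent. So $(\boldsymbol\alpha^*,\boldsymbol u^*)=(\bar{\boldsymbol\alpha}^n,\boldsymbol u_n^*)$ for some expanded node $n$, and (2) gives $\boldsymbol\rho(\boldsymbol u^*)\le\boldsymbol\alpha^*$.

By (5) and Theorem 1, $\boldsymbol\rho(\boldsymbol u^*)\preceq\boldsymbol\alpha^*\preceq\boldsymbol\rho(\boldsymbol u^*)$. The two vectors are thus rearrangements of each other and have the same finite sum. Together with $\boldsymbol\rho(\boldsymbol u^*)\le\boldsymbol\alpha^*$, this forces equality. □

### B.3 Proof of Proposition 2.

The bounds (3) change only the free entries of lower vectors. These entries play no role in (2), in the upper vectors, in condition (4), or in the termination argument.

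Choose $\boldsymbol u$, $\boldsymbol\beta$, $k$, and $n$ as in Appendix B.1. If $n$ was expanded, that proof applies unchanged. If $n$ was pruned, it is not the root, so some parent $p$ created it by fixing a location $j\le k$ with cap $v_p^*=\beta_j$. Then

$$
\bar{\boldsymbol\alpha}^p=(\beta_1,\dots,\beta_k,\beta_j,\dots,\beta_j)\ge\boldsymbol\beta,
$$

so $\boldsymbol u$ is feasible in (3) and $\underline{\boldsymbol\alpha}^n\le\boldsymbol\beta$. Since the incumbent never increases, Step 3 and (5) give $\boldsymbol\alpha^*\preceq\underline{\boldsymbol\alpha}^n\preceq\boldsymbol\beta$. This proves Theorem 1 for the modified algorithm, and Appendix B.2 then applies as written. □
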